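# Draw, Verify, Commit: Lower and Upper Bounds on Regret for Corrupted Bandits with No Identifiable Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits whose observations are replaced, with known probability $\varepsilon$, by draws from arbitrary arm-dependent distributions. Exact regret constants for this problem have been stated for Gaussian rewards with gaps large enough to make the best arm identifiable. We drop both restrictions: the rewards may have any distributions on $[0,1]$, and $\varepsilon$ may be any number in $(0,1)$. Given the observed laws $P$, we consider the largest expected regret over all reward distributions that could have produced them. At every regular $P$, we show that its optimal value is
$$T\,v(P)+\big(C(P)+o(1)\big)\log T .$$
Here $v(P)$ is the value of a matrix game built from trimmed means, and $C(P)$ is an average of Graves–Lai programmes, one for each arm in the optimal mixed strategy. The second term is logarithmic even though this mixture must be matched to accuracy about $1/T$ and may depend on arms that it never plays. Our algorithm draws one arm from the mixture with a Bernoulli factory and verifies only that arm. We also show that regularity cannot be dropped. In the worst case, the second term is of order $\sqrt T$, up to a logarithm, for two arms, and of order $T^{2/3}$ for three or more.

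## 1 Introduction

In a bandit with stochastic corruption, an agent earns rewards that it does not reliably see. A pull of arm $a\in[K]$ earns a draw from a distribution $\mu_a$. With known probability $\varepsilon$, the agent is shown a draw from an unknown distribution $H_a$ instead. The observations from arm $a$ are therefore i.i.d. with law
$$P_a=(1-\varepsilon)\mu_a+\varepsilon H_a .$$
Nothing is assumed about $H_a$, which may represent recording errors or fake reviews.

Agrawal et al. (2024) began the search for exact constants in this problem. They gave a lower bound in terms of a corrupted KL-inf. They also proposed the algorithm CRIMED, with a matching guarantee for Gaussian rewards whose gaps all exceed a threshold. They left open the case of non-symmetric, non-parametric rewards.

The main obstacle is that two reward vectors with different best arms can produce the same $P$. No algorithm has small regret on both. On a class containing such a pair, no algorithm is uniformly good in the sense of Lai and Robbins (1985), or of Definition 1 of Agrawal et al. (2024). The Gaussian class contains such pairs, and so does the class studied here. A gap assumption removes them, but it fails whenever the two best arms are close. We determine what replaces the Lai–Robbins theorem when no gap is assumed.

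**Regret.** Fix $K\ge2$ and $\varepsilon\in(0,1)$, and put $\beta=1-\varepsilon$. Each $\mu_a$ is an arbitrary distribution on $[0,1]$, with mean $m(\mu_a)$. Each $H_a$ is an arbitrary distribution on $\mathbb R$, fixed over time. An *instance* is a vector $P=(P_a)$ with $P_a([0,1])\ge\beta$ for all $a$. We say that $\mu$ *explains* $P$ if $\beta\mu_a\le P_a$ for all $a$.

Algorithms may randomise and may know the horizon $T$. Let $N_a$ be the number of pulls of arm $a$. The law of $N=(N_a)$ depends only on $P$, so we judge an algorithm by
$$\mathcal R_T(P)=\sup_{\mu\text{ explains }P}\ \sum_a\mathbb E_P[N_a]\Big(\max_jm(\mu_j)-m(\mu_a)\Big).$$
This is the usual expected regret on the uncorrupted rewards, maximised only over what no amount of data can resolve.

**Notation.** We write $\|\cdot\|$ for the supremum norm, $|x|$ for the $\ell_1$ norm and $\mathbf e_a$ for a unit vector. DKW refers to the Dvoretzky–Kiefer–Wolfowitz inequality.

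### 1.1 Contributions

We address two questions.

- *How small can $\mathcal R_T(P)$ be, whether or not $P$ identifies the best arm?*
- *Can one algorithm attain this value for non-parametric rewards?*

Our answers are as follows.

1. *A lower bound without identifiability.* An agent who knows $P$ pays $Tv(P)$, and in general must mix several arms. Theorem 1 shows that learning $P$ costs at least $C(P)\log T$ more.

2. *A matching algorithm.* Theorem 2 attains this bound at every regular instance. Estimating the optimal mixture from $n$ pulls gives an error of order $n^{-1/2}$, which suggests an excess of $T^{2/3}$. We avoid this by sampling from the mixture without estimating it.

3. *A nearly unbiased trimmed mean.* Theorem 3 gives a bounded estimator of a trimmed mean with bias $T^{-2}$, using $o(\log T)$ observations on average.

4. *Limits.* Theorem 4 gives the worst-case excess over $Tv(P)$. It also shows that no algorithm has a logarithmic excess at every instance.

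### 1.2 Related work

**Bandits with corruption.** Stochastic contamination is studied by Kapoor et al. (2019), Niss and Tewari (2020), Basu et al. (2022) and Agrawal et al. (2024), and for best-arm identification by Altschuler et al. (2019). These guarantees assume large gaps or allow an error proportional to a bound on the estimation bias. Under a small total corruption budget the means remain identifiable (Lykouris et al., 2018; see also arXiv:2612.50118).

**Partial identification.** The sharp bounds on a contaminated mean are due to Horowitz and Manski (1995). The value $v(P)$ is the minimax regret of Manski (2007) and Stoye (2007), who showed that optimal rules randomise. Christensen et al. (2022) and Montiel Olea et al. (2026) study one-shot decisions with estimated bounds. We know of no earlier result giving the exact cost of learning such a rule from bandit feedback.

**Maximin benchmarks.** Rustichini (1999), Lattimore (2022) and Kosoy (2024) compare with the best worst-case *reward*. In our model that benchmark selects a single arm. In finite Rustichini games, the optimal policies are constant on the faces of a polyhedral complex (Lattimore, 2022, Lemma 8). Our optimal mixture moves continuously with $P$.

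**Tools.** The programmes in our bound have the form of Graves and Lai (1997). The use of a pilot, a planned test and a fallback follows Lattimore and Szepesvári (2017). Bernoulli factories go back to Keane and O'Brien (1994), with fast versions by Nacu and Peres (2005) and Holtz et al. (2011). We use the Bernoulli race of Dughmi et al. (2017), the Poisson estimator (Beskos et al., 2006), randomised multilevel debiasing (Rhee and Glynn, 2015), and a quadratic correction in the spirit of Bickel and Ritov (1988).

## 2 Lower bound and the game of indistinguishable rewards

### 2.1 The game

For a random variable $V\in[0,1]$, let $G(t)=\inf\{x\ge0:\mathbb P(V>x)\le t\}$ and
$$\psi(V)=\int_0^1\min\{\mathbb P(V>x),\beta\}\,dx=\int_0^\beta G(t)\,dt .$$
For $X\sim P_a$, put $V_a=X\mathbf 1\{X\in[0,1]\}$ and $V_a'=(1-X)\mathbf 1\{X\in[0,1]\}$. The means of the explanations of $P_a$ fill the interval $[\ell_a,u_a]$, where
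$$u_a=\psi(V_a)/\beta,\qquad \ell_a=1-\psi(V_a')/\beta .$$
Indeed, an explanation satisfies $\beta\mu_a((x,1])\le\min\{P_a((x,1]),\beta\}$, with equality if it keeps the top $\beta$ of the mass in $[0,1]$. The lower end is symmetric.

Write $\theta=\theta(P)=(\ell,u)$. Each coordinate is $1/\beta$-Lipschitz in total variation. By DKW, the plug-in estimate from $n$ pulls of each arm satisfies
$$\mathbb P\big(\|\hat\theta-\theta\|>y/\beta\big)\le4Ke^{-2ny^2}.\tag{2.1}$$

For any $\theta\in\mathbb R^{2K}$, define
$$A_{ja}(\theta)=(u_j-\ell_a)\mathbf 1\{j\ne a\},\qquad v(\theta)=\min_w\max_j\,(A(\theta)w)_j ,$$
where $w$ ranges over the simplex. Row $j$ is the explanation that puts arm $j$ at its upper end and all other arms at their lower ends. Thus $\mathcal R_T(P)=\max_j(A\,\mathbb EN)_j$.

For $x\in\mathbb R_+^K$, let $\mathrm{ex}(x,\theta)=\max_j(A(\theta)x)_j-v(\theta)|x|$. This is non-negative, convex and positively homogeneous in $x$, and
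$$|\mathrm{ex}(x,\theta)-\mathrm{ex}(x,\theta')|\le4|x|\,\|\theta-\theta'\|.\tag{2.2}$$
The *excess regret* is
$$\mathcal E_T(P)=\mathcal R_T(P)-Tv(P)=\mathrm{ex}(\mathbb EN,\theta)\ge0 .$$
An agent who knows $P$ can make it zero.

**Definition 1 (Regular instance).** The vector $\theta$ is *non-degenerate* if both players of $A(\theta)$ have unique optimal strategies. For $M\ge1$, a variable $V$ is *$M$-smooth* if, for some $\kappa\in[0,M]$,
$$|G(\beta+h)-G(\beta)+\kappa h|\le M|h|^{1+1/M}\qquad\text{whenever }\beta+h\in(0,1).$$
An instance is *regular* if $\theta(P)$ is non-degenerate and all $V_a,V_a'$ are $M$-smooth for some $M$.

Smoothness is a condition at the trimming point only. It holds if the law has a positive Hölder density near that point, or if the level $\beta$ falls strictly inside an atom.

For non-degenerate $\theta$, let $w^*$ be the optimal mixture of arms, $S$ its support, and $y^*$ the optimal mixture of rows. The number $\delta_a=(y^{*\top}A)_a-v$ plays the role of the gap of arm $a$.

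**Lemma 1 (Properties of the game).**

(a) *The set $\Theta$ of non-degenerate vectors is open. On it, $w^*$ is $C^\infty$ and $S$ is locally constant. Also $\delta_a=0$ on $S$ and $\delta_a>0$ off $S$.*

(b) *Let $\theta\in\Theta$ and let $n$ range over a bounded subset of $\mathbb R_+^{S^c}$. For all large $L$ there is $x$ with $|x|=L$, $x_a=n_a$ off $S$, $x_a\ge Lw_a^*/2$ on $S$, and $\mathrm{ex}(x,\theta)=\sum_{a\notin S}\delta_an_a$.*

(c) *Lebesgue-almost every $\theta$ with $\ell_a<u_a$ for all $a$ is non-degenerate.*

### 2.2 Problem-dependent lower bound

**Definition 2 (Uniformly good algorithm).** An algorithm is *uniformly good* if $\mathcal E_T(P)=o(T^\alpha)$ for every regular $P$ and every $\alpha>0$.

For $b\in S$, let $\mathrm{Alt}_b(P)$ be the set of non-degenerate instances $Q$ such that $b\notin S(Q)$, $Q_a=P_a$ for $a\in S$, and $\mathrm{KL}(P_a,Q_a)<\infty$ for all $a$. Define
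$$C_b(P)=\inf\Big\{\sum_{a\notin S}\delta_an_a:\ n\ge0,\ \ \sum_{a\notin S}n_a\mathrm{KL}(P_a,Q_a)\ge1\ \text{ for all }Q\in\mathrm{Alt}_b(P)\Big\},$$
$$C(P)=\sum_{b\in S}w_b^*\,C_b(P).$$
These numbers are finite, by Lemma 1(a) and Pinsker's inequality.

**Theorem 1 (Lower bound).** *For every uniformly good algorithm and every regular $P$,*
$$\liminf_{T\to\infty}\frac{\mathcal E_T(P)}{\log T}\ge C(P).$$
*If in addition $N/T\to w^*$ in probability, the bound holds with $\max_{b\in S}C_b(P)$ in place of $C(P)$.*

An alternative counts only if it removes an arm from the mixture. Alternatives that merely change the weights, or add an arm, do not appear. For $\varepsilon=0$, the formula is that of Burnetas and Katehakis (1996). The proof is in Appendix B.

### 2.3 The case of two arms

Put $x=u_2-\ell_1$ and $y=u_1-\ell_2$. If both are positive, the intervals overlap. Then $v=xy/(x+y)$, both arms are in $S$, and $C(P)=0$.

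If instead $\ell_1>u_2$, then $v=0$ and
$$C(P)=\frac{u_1-\ell_2}{\inf\{\mathrm{KL}(P_2,Q):\ Q([0,1])\ge\beta,\ \ell(Q)>u_1\}} .$$
Every $Q$ in this infimum has an explanation whose mean exceeds the best true mean. The denominator is therefore at least the corrupted KL-inf of Agrawal et al. (2024).

## 3 DVC: Algorithm and analysis

### 3.1 Algorithm design: a lottery followed by a test

The algorithm DVC (draw, verify, commit) has an integer parameter $M\ge K$. Set
$$m=\lceil3M/\beta\rceil,\qquad L=Mm^2,\qquad s=1/(MK^2L).$$
Let $\mathrm{dep}(\theta)$ be the distance from $\theta$ to the complement of $\Theta$. The support $S$ is constant on the open ball of that radius around $\theta$.

**The lottery.** Let $\chi:\mathbb R^{2K}\to[0,1]$ be smooth, compactly supported in $\Theta$, and equal to $1$ on $\{\theta\in[-1,2]^{2K}:\mathrm{dep}(\theta)\ge1/M\}$. Let $\bar w$ be a measurable selection of optimal mixtures, convolved with a smooth density supported in the ball of radius $1/M$. Define smooth functions $f_b:\mathbb R^{2K}\to(0,1)$ by
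$$3f_b=\chi\,\big(w_b^*+s\mathbf 1\{b\notin S\}\big)+(1-\chi)(\bar w_b+s).$$

Applying Theorem 3 below to each $V_a$ and $V_a'$ gives a bounded estimator of $\theta$. Call its mean $\theta'$. From independent copies of it, Lemma 2 below produces a coin of bias $f_b(\theta')$.

A *draw* picks $b$ uniformly, flips this coin, and repeats until it sees heads. It returns $b$ with probability $\pi_b\propto f_b(\theta')$, after at most $3K$ trials on average. We choose the tolerance $\zeta$ of Theorem 3 so small that, for large $T$,
$$\|\theta'-\theta\|\le1/M,\qquad\text{and a draw uses at most }(\log T)/M\text{ pulls on average.}\tag{3.1}$$
This is possible by Wald's identity, since the constant in Lemma 2 does not depend on $\zeta$.

**The test.** Partition $\mathbb R$ into $m+1$ cells: $m$ equal subintervals of $[0,1]$, and the rest. Let $p=(p_a)$ be the cell probabilities of $P$. For cell probabilities $q$, define $\theta(q)$ by placing each mass at a fixed point of its cell. Then
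$$\|\theta(P)-\theta(p)\|\le1/(m\beta)\le1/(3M).\tag{3.2}$$
Let $\mathcal Q_b$ consist of those $q$ for which each $q_a$ gives mass at least $\beta$ to $[0,1]$, $\mathrm{dep}(\theta(q))\ge1/M$, and $b\notin S(\theta(q))$. Put
$$\mathrm{kl}_m(p_a,q_a)=\mathrm{KL}\big(p_a,(1-\tfrac1m)q_a+\tfrac1mp_a\big),\qquad I_b(x,p)=\inf_{q\in\mathcal Q_b}\sum_ax_a\,\mathrm{kl}_m(p_a,q_a).$$
Finally, let $\mathcal X=\{x:\ x_a\ge1/M\text{ for all }a,\ |x|=L\}$.

**Algorithm 1 (DVC).** Every step uses fresh pulls, and play stops at time $T$.

1. *Pilot.* Pull each arm $\lceil\sqrt{\log T}\rceil$ times. Compute the plug-in $\hat\theta$ and the cell frequencies $\hat p$.
2. *Draw.* Draw an arm $B$.
3. *Verify.* Let $x$ minimise $\mathrm{ex}(x,\hat\theta)$ over $\{x\in\mathcal X:I_B(x,\hat p)\ge1+2/M\}$, with $x_a=L/K$ if this set is empty. Pull each arm $a$ exactly $\lceil x_a\log T\rceil$ times, obtaining frequencies $\tilde p$. If $I_B(x,\tilde p)\ge1+1/M$, go to Step 5.
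4. *Fall back.* Pull each arm $\lceil L\log T\rceil$ times and compute the plug-in $\tilde\theta$. If $\mathrm{dep}(\tilde\theta)\ge3/M$, then, while $B\notin S(\tilde\theta)$, replace $B$ by a new draw.
5. *Commit.* Play $B$ in all remaining rounds.

### 3.2 Theoretical results: regret upper bound and unbiased estimation

**Theorem 2 (Regret upper bound).** *There is a sequence $M(T)\to\infty$, depending only on $K$ and $\varepsilon$, for which DVC satisfies:*

(a) *$\sup_P\mathcal E_T(P)=o(T)$, where the supremum is over all instances;*

(b) *$\limsup_T\mathcal E_T(P)/\log T\le C(P)$ for every regular $P$.*

**Corollary 1 (Asymptotic optimality).** *DVC is uniformly good. At every regular instance it satisfies*
$$\mathcal R_T(P)=Tv(P)+\big(C(P)+o(1)\big)\log T,$$
*and no uniformly good algorithm improves either coefficient.*

The lottery rests on the next two results. The lemma is a variant of known constructions, and we prove it for completeness.

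**Lemma 2 (Smooth Bernoulli factory).** *Let $f:\mathbb R^d\to(0,1)$ be $C^\infty$ and let $R>0$. There is a randomised rule that reads i.i.d. vectors $Z_i\in[-R,R]^d$ and returns a bit with mean $f(\mathbb EZ_1)$. The number of vectors it reads is independent of their values and has a finite mean depending only on $f$ and $R$.*

**Theorem 3 (Nearly unbiased trimmed mean).** *Fix $M\ge1$ and $\zeta\in(0,1)$. For all $T\ge T_0(M,\zeta,\beta)$, there is a randomised estimator $Z\in[-1,2]$, based on independent copies of $V$, with the following properties.*

(a) *For every law of $V$, it uses at most $\zeta\log T$ copies on average, and $|\mathbb EZ-\psi(V)|\le\zeta$.*

(b) *If $V$ is $M$-smooth, then $|\mathbb EZ-\psi(V)|\le T^{-2}$.*

The logarithmic excess holds neither uniformly nor at all instances.

**Theorem 4 (Limits).** *Constants below depend only on $K$ and $\varepsilon$, and the infima are over algorithms.*

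(a) *If $K=2$, then $\inf\sup_P\mathcal E_T(P)$ is $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$.*

(b) *If $K\ge3$, then $\inf\sup_P\mathcal E_T(P)=\Theta(T^{2/3})$.*

(c) *If $K\ge3$, then for every algorithm and every $\alpha<1/2$ there is a non-degenerate instance with $\limsup_T\mathcal E_T(P)/T^\alpha=\infty$.*

**Challenges in the regret analysis.** The function $\mathrm{ex}$ has a kink at $w^*$, so any bias in the law of the final arm is multiplied by $T$. A test that rejected good arms at different rates would create such a bias. In DVC, failing Step 3 only leads to a more careful test. An arm of $S$ is essentially never discarded, and the two tests together perform rejection sampling. Step 3 also has the same length for every $B$, so its duration does not distort the mixture at order $\log T$.

## 4 Illustration

Let $c=(1+\varepsilon)/2$ and let $h>0$ be small. Let $P_1$ be the point mass at $c$, and let $P_2$ be uniform on $[c-h/\varepsilon,c+h/\varepsilon]$. Their intervals are $\{c\}$ and $[c-h,c+h]$. If arm 3 has interval $[c-D,c+r]$, then
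$$A=\begin{pmatrix}0&h&D\\h&0&h+D\\r&r+h&0\end{pmatrix}.\tag{4.1}$$
The following solutions are unique and can be checked directly.

| Range | $w^*$ | $y^*$ | $v$ |
|---|---|---|---|
| $0<r<h<D$ | $(h+r,\ h-r,\ 0)/(2h)$ | $(0,1,1)/2$ | $(h+r)/2$ |
| $h<r<D$ | $(D+h,\ 0,\ r-h)/(r+D)$ | $(0,r,D)/(r+D)$ | $r(D+h)/(r+D)$ |

In the first range, arm 3 is never played and costs $\delta_3=(D-r)/2$ per pull. Yet its upper trimmed mean determines the mixture of the other two arms. The best single arm costs $h$ per round, which is nearly $2v$ when $r$ is small.

For $t\in[0,1/2]$, let $U_t$ have density $1+t(2x-1)$ on $[0,1]$. Its survival function is $1-x+tx(1-x)$. Hence, for $P_3=U_t$, the number $r(t)$ is continuous and strictly increasing, and
$$r(t)\asymp t,\qquad D(t)\to\varepsilon\text{ as }t\to0,\qquad \mathrm{KL}(U_0,U_t)\le t^2.\tag{4.2}$$

Take $h=r(t_0)$ with $t_0$ small, and let $t\uparrow t_0$. A vanishing change to arm 3 then removes arm 2 from the mixture, so $C_2\to\infty$, while $w_2^*\to0$. At $r=h$ the only optimal mixture is $\mathbf e_1$, so arm 1 stays in the mixture on a whole neighbourhood and $C_1$ stays bounded. Therefore $C/C_2\to0$. By Theorem 1, dividing the rounds according to $w^*$ can make the second term larger than that of the lottery by an arbitrarily large factor.

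## 5 Discussion and open questions

We have determined both the linear and the logarithmic term of the regret for corrupted bandits with arbitrary bounded rewards. For such rewards, the question of asymmetry raised by Agrawal et al. (2024) is answered by keeping both trimmed means of every arm and randomising.

The result concerns expected regret and is asymptotic. The sequence $M(T)$ grows very slowly, and we do not claim that DVC is practical. Useful finite-time bounds, and an extension to unbounded rewards, remain open.

We also assumed that $H_a$ is fixed, whereas Agrawal et al. (2024) allow it to vary. Our lower bounds carry over, but an agent who knows every round's observed law is then too strong a benchmark. To see this, let each round's corruption be a point mass at an independent draw from a non-atomic $H_a$. The learner faces exactly our problem, while the laws of any two rounds determine $\mu_a$. It would be interesting to find a benchmark for varying corruption that admits a logarithmic excess.

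## Appendix A. Proof of Lemma 1: properties of the game

**Part (a).** This is classical (Bohnenblust et al., 1950), and we recall the argument. Let $J$ be the support of $y^*$. Every matrix game has a strictly complementary optimal pair (Goldman and Tucker, 1956). By uniqueness, $(Aw^*)_j<v$ off $J$ and $\delta_a>0$ off $S$, with equalities on $J$ and on $S$. Consider
$$\mathbf M=\begin{pmatrix}A_{JS}&-\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}.$$
Suppose $\mathbf M(z,t)=0$. Averaging the rows with $y^*$ gives $t=0$. Then $w^*+\eta z$ is optimal for small $\eta$, so $z=0$. The same argument applies to $\mathbf M^\top$, so $\mathbf M$ is square and invertible.

For nearby $\theta$, the solutions of the two equalising systems vary smoothly and keep all strict inequalities. They therefore form an optimal pair. Complementary slackness forces every optimal strategy to solve the same system, so the pair is unique.

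**Part (b).** Solve $\mathbf M(z_S,t)=-(A_{JS^c}n,\ |n|)$, and put $z=(z_S,n)$ and $x=Lw^*+z$. The entries of $z$ sum to zero and $(Az)_j=t$ on $J$. Averaging with $y^*$ gives $t=\sum_{a\notin S}\delta_an_a$. The vector $z$ is bounded, while the rows outside $J$ have slack of order $L$. So the maximum in $\mathrm{ex}$ is attained on $J$ for large $L$.

**Part (c).** Put $\omega_a=u_a-\ell_a$. On the simplex,
$$(Aw)_j=u_j-\omega_jw_j-\ell\cdot w,\qquad (y^\top A)_a=y\cdot u-(\ell_a+\omega_ay_a).$$
Let $i$ maximise $\ell_a$, and set $\rho_a=(\ell_i-\ell_a)/\omega_a$ and $W(\lambda)=\sum_a(u_a-\lambda)_+/\omega_a$. By Fubini's theorem, the following hold outside a null set: $i$ is unique, the $u_a$ are distinct, $W(u_a)\ne1$ for all $a$, and no subset of the $\rho_a$ sums to $1$.

The game asks us to minimise $\lambda-\ell\cdot w$ subject to $w_a\ge(u_a-\lambda)_+/\omega_a$. This is feasible exactly when $\lambda\ge\lambda_1$, where $W(\lambda_1)=1$. The remaining mass must go to arm $i$, which leaves the objective $\lambda-\ell_i+\sum_a\rho_a(u_a-\lambda)_+$. This is convex and piecewise linear with no zero slope. Hence its minimiser $\lambda^*$, and with it $w^*$, is unique.

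An optimal $y$ is supported on the maximal rows, and $\ell_a+\omega_ay_a$ equals a constant $\nu$ on $S$. If $\lambda^*=\lambda_1$, the maximal rows are those of $S$, and $|y|=1$ determines $\nu$. Otherwise $\lambda^*=u_k>\lambda_1$ for some $k$. Then $i\in S$ and row $i$ is not maximal, so $\nu=\ell_i$. The only row outside $S$ that can be maximal is $k$. In both cases $y$ is determined. $\square$

## Appendix B. Proof of Theorem 1: lower bound

Averaging the rows with $y^*$ gives
$$\mathcal E_T(P)\ge\sum_a\delta_a\mathbb E_PN_a.\tag{B.1}$$
For a uniformly good algorithm, every limit point of $\mathbb E_PN/T$ is an optimal mixture, so $\mathbb E_PN/T\to w^*$. Applying (B.1) to a regular $Q\in\mathrm{Alt}_b(P)$ gives $\mathbb E_QN_b=o(T^\alpha)$ for all $\alpha>0$.

**Regular alternatives suffice.** Let $Q\in\mathrm{Alt}_b(P)$ and $a\notin S$. Mix into $Q_a$, with weight $\eta$, a point mass at the quantile $g=G(\beta)$ of $V_a$ under $Q_a$. The new survival function is at least $\beta+\eta\varepsilon$ on $[0,g)$ and at most $\beta-\eta\beta$ on $[g,1]$. So the new quantile function is constant near $\beta$. Do the same for $V_a'$, with a weight small enough to preserve this.

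For small weights, the resulting instance is regular and remains in $\mathrm{Alt}_b(P)$. Its divergences from $P$ increase by arbitrarily little.

**Change of measure.** Fix $b\in S$ with $C_b>0$, and fix $c_b\in(0,C_b)$. Each point of the compact set $\{n\ge0:\sum_{a\notin S}\delta_an_a\le c_b\}$ strictly violates the constraint of some regular alternative. By compactness, there are a finite family $\mathcal F$ of regular alternatives and $\eta>0$ such that, on this set,
$$\min_{Q\in\mathcal F}\sum_{a\notin S}n_a\mathrm{KL}(P_a,Q_a)\le1-2\eta .$$
Consider the event
$$E_b=\Big\{N_b\ge T/\log T,\ \ \sum_a\delta_aN_a\le c_b\log T\Big\}.$$
On $E_b$, every arm outside $S$ is pulled $O(\log T)$ times. Let $\Lambda^Q$ be the log-likelihood ratio of the trajectory under $P$ against $Q$. The strong law of large numbers, applied to the observations of each arm, shows that $\min_{Q\in\mathcal F}\Lambda^Q\le(1-\eta)\log T$ on $E_b$, except with probability $o(1)$. Therefore
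$$\mathbb P_P(E_b)\le o(1)+\sum_{Q\in\mathcal F}T^{1-\eta}\,\mathbb P_Q(N_b\ge T/\log T)\le o(1)+T^{-\eta}\log T\sum_{Q\in\mathcal F}\mathbb E_QN_b\longrightarrow0 .$$

**Averaging over arms.** When $C_b=0$, set $c_b=0$ and $E_b=\emptyset$. Since $\sum_bN_b/T=1$, every trajectory satisfies
$$\frac1{\log T}\sum_a\delta_aN_a\ge\sum_{b\in S}c_b\Big(\frac{N_b}T-\frac1{\log T}-\mathbf 1_{E_b}\Big).$$
Take expectations, use (B.1), and let $c_b\uparrow C_b$. This proves the first claim.

If $N/T\to w^*$ in probability, then $N_b\ge T/\log T$ with probability tending to one for each $b\in S$. So $\sum_a\delta_aN_a\ge c_b\log T$ with probability tending to one, which proves the second claim. $\square$

## Appendix C. Proofs of the estimation results

### C.1 Proof of Lemma 2: the factory

From a fresh vector $Z$, flip a coin of bias $1/2+Z^{(k)}/(4R)$ for coordinate $k$. After an affine change of variables, we may thus assume that we have independent coins with biases $x\in[1/4,3/4]^d$. We may also assume that $\eta\le f\le1-\eta$ on $[0,1]^d$ for some $\eta>0$.

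Let $\bar X_n$ be the vector of frequencies in $n$ flips of each coin. Then $B_nf(x)=\mathbb Ef(\bar X_n)$ is the Bernstein polynomial of $f$. For smooth $f$, every partial derivative of $B_nf$ converges uniformly on the cube to that of $f$ (see Veretennikov and Veretennikova, 2016).

Let $\phi$ be a smooth cutoff, supported in the open cube and equal to $1$ on $[1/4,3/4]^d$. Expand
$$\phi\,(f-B_nf)=\sum_{k\in\mathbb Z^d}c_ke^{2\pi ik\cdot x}.$$
Fix $n$ so large that $\sigma=\sum_k|c_k|\le\eta/2$. By smoothness, $\sum_k|c_k||k|^2<\infty$. If $\sigma=0$, return a bit of bias $f(\bar X_n)$.

Otherwise, draw $k$ with probability $|c_k|/\sigma$. Put $\lambda=1+(2\pi|k|)^2$ and $\lambda'=\sqrt{\lambda^2+\lambda}$. Draw $\nu\sim\mathrm{Poisson}(\lambda')$ and fresh vectors of flips $X_1,\dots,X_\nu$, and set
$$W=e^{\lambda'-\lambda}\prod_{j\le\nu}\frac{\lambda+2\pi i\,k\cdot X_j}{\lambda'} .$$
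Each factor in the product has modulus at most $1$, so $|W|\le e^{1/2}<2$. The Poisson generating function gives $\mathbb E[W\mid k]=e^{2\pi ik\cdot x}$.

Return a bit of bias $f(\bar X_n)+\sigma\,\mathrm{Re}(c_kW/|c_k|)$. This number lies in $[0,1]$ and has mean $f(x)$. The number of flips is $d(n+\nu)$, which has finite mean. $\square$

### C.2 Proof of Theorem 3: the trimmed mean

Constants in $O(\cdot)$ depend only on $M$ and $\beta$. Put $\alpha=1/(2M)$ and, for $j\ge j_0$,
$$r_j=2^{-j},\qquad n_j=\lceil2j\,r_j^{-2}\log T\rceil,\qquad\gamma_j=r_j^{2+\alpha/2}.$$
The integer $j_0$ will be large, depending only on $M$, $\beta$ and $\zeta$.

Attach an independent uniform variable to each observation to break ties. We may then write $V=G(U)$ with $U$ uniform on $(0,1)$. The $U$'s are not observed, but their relative order is.

**Locators.** A *locator of level $j$* uses $n_j$ fresh observations. Let $t_j$ and $t_j^\pm$ be the order statistics of their $U$'s, of ranks $\lceil\beta n_j\rceil$ and $\lceil(\beta\pm\sqrt{r_j})n_j\rceil$. The locator records
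$$g_j=G(t_j),\qquad\kappa_j=\min\Big\{M,\ \frac{G(t_j^-)-G(t_j^+)}{2\sqrt{r_j}}\Big\}.$$
Given two further batches of equal size, let $F$ and $F'$ be the empirical distribution functions of their $U$'s. Let $\Gamma(x)=\beta x+\mathbb E(V-x)_+$, and let $\hat\Gamma$ be its empirical version on the pooled batches. The statistic
$$Y_j=\hat\Gamma(g_j)-\frac{\kappa_j}2\big(F(t_j)-\beta\big)\big(F'(t_j)-\beta\big)$$
is computable and is $O(1)$. Given the locator, its mean is $\psi_j=\Gamma(g_j)-\kappa_j(t_j-\beta)^2/2$.

**The estimator.** Let $Z_0\in[0,1]$ be the plug-in estimate of $\psi$ from $k=\lceil4\gamma_{j_0}^{-2}\rceil$ observations. Then $|\mathbb EZ_0-\psi|\le1/(2\sqrt k)\le\gamma_{j_0}/4$. Set $Z=Z_0+\Xi$, where $\Xi\in[-1,1]$ is generated independently by one of the following branches.

- With probability $\gamma_{j_0}$, build a locator of level $j_0$. Conditionally on it, feed independent copies of $Y_{j_0}-Z_0$, with batches of size one, to Lemma 2. Use a smooth function into $(0,1)$ that equals $(1+x/\gamma_{j_0})/2$ for $|x|\le\gamma_{j_0}/2$. Let $\Xi=2\cdot\text{bit}-1$.
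- For each $j\ge j_0$, with probability $\gamma_j$, build locators of levels $j$ and $j+1$. Evaluate $Y_j$ and $Y_{j+1}$ on the *same* two batches of size $n_j$. Let $\Xi$ be $(Y_{j+1}-Y_j)/\gamma_j$, clipped to $[-1,1]$.
- Otherwise, let $\Xi=0$.

**Part (a).** We have $|\mathbb EZ-\psi|\le2\gamma_{j_0}+\sum_{j\ge j_0}\gamma_j$. The expected number of observations is at most a constant independent of $T$, plus
$$O\Big(\sum_{j\ge j_0}\gamma_jn_{j+1}\Big)=O\Big(\log T\sum_{j\ge j_0}j\,2^{-j\alpha/2}\Big).$$
Choosing $j_0$ large and then $T$ large proves (a).

**Part (b): accuracy of a locator.** Let $V$ be $M$-smooth, and write $r=r_j$, $h=t_j-\beta$ and $g=G(\beta)$. By DKW, except with probability $2T^{-4j}$, the three order statistics are within $2r$ of $\beta$ and $\beta\pm\sqrt r$. Call the locator *good* in this case. For a good locator, smoothness gives
$$g_j-g=-\kappa h+O(r^{1+\alpha}),\qquad\kappa_j=\kappa+O(r^\alpha),$$
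$$\Gamma(g_j)-\psi=\int_\beta^{t_j}\big(G(t)-g_j\big)\,dt=\frac{\kappa h^2}2+O(r^{2+\alpha}).$$
Hence $\psi_j=\psi+O(r^{2+\alpha})$ for a good locator, and $\mathbb E\psi_j\to\psi$ as $j\to\infty$.

**Part (b): cancellation.** Condition on a good locator and take batches of size $n_j$. Put $\xi=F(\beta)-\beta$, $\xi'=F'(\beta)-\beta$ and $\bar\xi=(\xi+\xi')/2$. The variable
$$(V-g_j)_+-(V-g)_++(g_j-g)\mathbf 1\{U\le\beta\}$$
is $O(r)$, and it vanishes unless $U$ lies between $\beta$ and $t_j$. That event has probability at most $2r$. Apply Bernstein's inequality to this variable and to the indicator of this event. Except with probability $O(T^{-4j})$, we have $|\xi|,|\xi'|\le r$ and
$$F(t_j)-\beta=h+\xi+O(r^{3/2}),\qquad F'(t_j)-\beta=h+\xi'+O(r^{3/2}),$$
$$\hat\Gamma(g_j)-\hat\Gamma(g)=\Gamma(g_j)-\Gamma(g)-(g_j-g)\bar\xi+O(r^{5/2}).$$
Since $\Gamma(g)=\psi$, the last expression is $\kappa h^2/2+\kappa h\bar\xi+O(r^{2+\alpha})$. The quadratic term subtracted in $Y_j$ is $\kappa h^2/2+\kappa h\bar\xi+\kappa\xi\xi'/2+O(r^{2+\alpha})$. Therefore
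$$Y_j=\hat\Gamma(g)-\kappa\xi\xi'/2+O(r^{2+\alpha}).$$
The leading terms do not involve the locator. The same calculation applies to a good locator of level $j+1$, so $Y_{j+1}-Y_j=O(r_j^{2+\alpha})$. For large $j_0$ this is at most $\gamma_j$ in absolute value, and no clipping occurs.

**Part (b): conclusion.** Branch $j$ thus contributes $\mathbb E\psi_{j+1}-\mathbb E\psi_j+O(T^{-4j})$ to $\mathbb E\Xi$. In the first branch, a good locator has $|\psi_{j_0}-\mathbb EZ_0|\le\gamma_{j_0}/2$ when $j_0$ is large. That branch therefore contributes $\mathbb E\psi_{j_0}-\mathbb EZ_0+O(T^{-4j_0})$. The sum telescopes to $\mathbb EZ=\psi+O(T^{-4})$. $\square$

## Appendix D. Proof of Theorem 2: regret upper bound

We analyse a fixed $M$ for $T\ge T_M$, where $T_M$ is increasing and depends only on $M$, $K$ and $\varepsilon$. We then take $M(T)$ to be the largest $M$ with $T_M\le T$. It is convenient to let Steps 1–4 run to completion and to count only the first $T$ pulls.

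Let $B_1,B_2,\dots$ be the successive i.i.d. draws. By (2.1), whenever Step 4 is run,
$$\|\tilde\theta-\theta\|\le1/M\quad\text{except with probability }1/T.\tag{D.1}$$
If $\mathrm{dep}(\theta')\ge1/M$, then $\chi(\theta')=1$, and so
$$\pi(S(\theta')^c)\le Ks,\qquad\pi\text{ conditioned on }S(\theta')\text{ is }w^*(\theta').\tag{D.2}$$
The entries of $A(\theta)$ lie in $[-1,1]$. Hence $\mathrm{ex}(\cdot,\theta)$ is $1$-Lipschitz in $\ell_1$ among vectors with the same total, and $\mathrm{ex}(x,\theta)\le|x|$.

### D.1 Part (a)

By convexity and (2.2), the mixture $w=\chi w^*+(1-\chi)\bar w$, evaluated at $\theta'$, has $\mathrm{ex}(w,\theta')\le4/M$. Hence $\mathrm{ex}(w,\theta)\le8/M$. Also $|\pi-w|\le2Ks$.

Suppose that the bound in (D.1) holds and that $B_1$ is discarded. Then $\mathrm{dep}(\tilde\theta)\ge3/M$ and $\|\tilde\theta-\theta'\|\le2/M$. So $\mathrm{dep}(\theta')\ge1/M$ and $B_1\notin S(\theta')$. By (D.2), the algorithm therefore keeps $B_1$ except with probability $Ks+1/T$.

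Apart from redraws, Steps 1–4 use $O_M(\log T)$ pulls on average. It follows that $\mathcal E_T(P)=O(T/M)$, uniformly in $P$, for $T\ge T_M$. This proves (a).

### D.2 Part (b)

Fix a regular $P$. Take $M$ so large that all $V_a,V_a'$ are $M$-smooth and $\mathrm{dep}(\theta)\ge4/M$. Then $S(\theta')=S$, (D.2) applies, and $\|\theta'-\theta\|\le T^{-2}/\beta$. Below, $o_M(1)$ denotes a quantity that depends on $P$ and $M$ only and vanishes as $M\to\infty$.

**A good design exists.** We claim that, for large $M$ and each $b\in S$, there is $x^b\in\mathcal X$ with
$$I_b(x^b,p)\ge1+3/M,\qquad\mathrm{ex}(x^b,\theta)\le C_b+o_M(1).\tag{D.3}$$
Take $n$ feasible for $C_b$ with cost at most $C_b+1/M$. Such $n$ are bounded, because $\delta_a>0$ off $S$. Apply Lemma 1(b) to the vector with entries $(1+3/M)n_a+1/M$, and call the result $x^b$. The second inequality in (D.3) is immediate. For the first, fix $q\in\mathcal Q_b$.

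Suppose that $p_a$ and $q_a$ differ by at least $1/m$ in total variation for some $a\in S$. Pinsker's inequality gives $\mathrm{kl}_m(p_a,q_a)\ge1/(2m^2)$. This arm alone then contributes at least $Mw_a^*/4$, which exceeds $1+3/M$ for large $M$.

Otherwise, define an instance $Q$ as follows. For $a\in S$, let $Q_a=P_a$. For $a\notin S$, let $Q_a$ have cell probabilities $(1-\frac1m)q_a+\frac1mp_a$, and let it be proportional to $P_a$ on each cell that $P_a$ charges. Then $\mathrm{KL}(P_a,Q_a)=\mathrm{kl}_m(p_a,q_a)<\infty$ off $S$. By (3.2) and the Lipschitz property,
$$\|\theta(Q)-\theta(q)\|\le2/(m\beta)<1/M .$$
Since $\mathrm{dep}(\theta(q))\ge1/M$, we get $Q\in\mathrm{Alt}_b(P)$. Feasibility of $n$ gives $\sum_{a\notin S}x_a^b\,\mathrm{kl}_m(p_a,q_a)\ge1+3/M$. This proves (D.3).

**Arms of $S$ usually pass Step 3.** The function $\mathrm{kl}_m$ is continuous on a compact set. So $I_b$ is uniformly continuous in $(x,p)$ for $x\in\mathcal X$, or is identically $+\infty$. Each arm is pulled at least $\sqrt{\log T}$ times in Step 1 and at least $(\log T)/M$ times in Step 3.

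Hence, for $T\ge T_M$, the following hold except with probability $s$, uniformly in $P$:

- $L\|\hat\theta-\theta\|\le1/M$;
- replacing $p$ by $\hat p$ or by $\tilde p$ changes every $I_b(x,p)$ by at most $1/(2M)$.

On this event, suppose that $B_1=b\in S$. Then $x^b$ is feasible in Step 3. By (2.2), the chosen $x$ satisfies $\mathrm{ex}(x,\theta)\le\mathrm{ex}(x^b,\theta)+8/M$. Moreover $I_b(x,\tilde p)\ge I_b(x,\hat p)-1/M\ge1+1/M$, so the test is passed.

Using (D.2) and $L(K+1)s\le1/M$, we conclude that
$$\mathbb P(\text{Step 4 is run})\le(K+1)s,\qquad\mathbb E\,\mathrm{ex}(x,\theta)\le C(P)+o_M(1).\tag{D.4}$$

**Arms outside $S$ almost never pass.** If $B_1=b\notin S$, then $p\in\mathcal Q_b$ by (3.2). Convexity gives $\mathrm{kl}_m\le\mathrm{KL}$. With $k_a=\lceil x_a\log T\rceil$, passing the test therefore implies
$$\sum_ak_a\mathrm{KL}(\tilde p_a,p_a)\ge(1+1/M)\log T .$$
Given $b$ and $x$, the observations of Step 3 are independent with laws $P_a$. By the method of types, this event has probability at most $\prod_a(k_a+1)^{m+1}\,T^{-1-1/M}$. This is at most $1/T$ for $T\ge T_M$.

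**Accounting.** Let $B^\circ$ be the first draw that lies in $S$. By (D.2), its law is $w^*(\theta')$. Exclude the event that an arm outside $S$ passes Step 3, and the failure event in (D.1). Together these have probability at most $2/T$. On the remaining event, Step 4 returns the true support whenever it is run, so the algorithm commits to $B^\circ$.

Let $\tau$ count the pulls used by the pilot, by rounding in Step 3, by the draws up to $B^\circ$, and by the estimate in Step 4 if it is run. The expected number of these draws is at most $1+Ks$. By (3.1), (D.4) and Wald's identity, $\mathbb E\tau\le5(\log T)/M$ for $T\ge T_M$.

Define
$$\tilde N=x\log T+(T-L\log T)\,\mathbf e_{B^\circ}.$$
Both $N$ and $\tilde N$ have total $T$. Off the excluded events, $\sum_a(N_a-\tilde N_a)_+\le\tau$, even if the horizon interrupts Steps 1–4. Hence $|\mathbb EN-\mathbb E\tilde N|\le2\mathbb E\tau+4$.

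By convexity and homogeneity of $\mathrm{ex}$, and by (2.2),
$$\mathcal E_T(P)\le\mathbb E\,\mathrm{ex}(x,\theta)\log T+4T\|\theta'-\theta\|+2\mathbb E\tau+4\le\big(C(P)+o_M(1)\big)\log T$$
for $T\ge T_M$. Since $M(T)\to\infty$, this proves (b). Corollary 1 follows from (b) and Theorem 1. $\square$

## Appendix E. Proof of Theorem 4: limits

### E.1 Two arms

For the lower bound, take Bernoulli rewards and let both $H_a$ be the point mass at $2$. Then $\ell_a=u_a=m(\mu_a)$ and $v=0$. The corrupted observations can be simulated from clean ones, so the $\Omega(\sqrt T)$ bound for Bernoulli bandits applies (Auer et al., 2002).

For the upper bound, draw $W$ uniformly from $[0,1]$ and put
$$Z_1=\ell_1+W(u_1-\ell_1),\qquad Z_2=u_2-W(u_2-\ell_2).$$
Pull the arms alternately. After $n$ pulls of each, commit to the arm with the larger plug-in estimate of $Z_a$ if the two estimates differ by more than $2\beta^{-1}\sqrt{(\log T)/n}$. Let $g=Z_2-Z_1$. By (2.1), except with probability $8/T$, the arm with the smaller $Z_a$ is pulled at most $2+16\log T/(\beta g)^2$ times.

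With $x$ and $y$ as in Section 2.3, we have $g=x-W(x+y)$, and row 2 of the regret is $x\,\mathbb EN_1$. We may assume $x>0$. If $y\ge0$, then $x\,\mathbb P(g\le0)=v$ and $g$ has density at most $1/x$. If $y<0$, then $v=0$ and $g\ge x(1-W)$. In both cases,
$$x\,\mathbb EN_1\le Tv+10+\int_0^\infty\min\Big\{T,\frac{16\log T}{\beta^2g^2}\Big\}\,dg=Tv+10+\frac8\beta\sqrt{T\log T}.$$
Row 1 is symmetric. This proves (a).

### E.2 Three or more arms

For the upper bound, pull each arm $\lceil T^{2/3}\rceil$ times. Then commit to an arm drawn from an optimal mixture for $A(\hat\theta)$. By (2.1) and (2.2), the excess is $O(T^{2/3})$.

For the lower bound, use the instances of Section 4. If $K>3$, give the extra arms the point mass at $0$. Their rows are negative and their columns have entries at least $1/2$ in rows 1–3, so the inequalities below are unaffected.

Take $t=T^{-1/3}$ and $h=r(t)$. Let $P^0$ have third arm $U_0$, so that $r=0$ and $v\le h/2$. Let $P^1$ have third arm $U_t$, so that $r=h$ and $v\le h$. For large $T$, both have $D-h\ge\varepsilon/2$. Suppose that both excesses are at most $R$.

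Under $P^0$, the average of rows 1 and 2 of (4.1), and row 2 alone, give
$$\mathbb E^0N_3\le2R/\varepsilon,\qquad\mathbb E^0N_2\ge T/2-R/h .$$
Under $P^1$, the average of rows 2 and 3, and row 3 alone, give
$$\mathbb E^1N_3\le4R/\varepsilon,\qquad\mathbb E^1N_2\le R/h+4R/\varepsilon .$$
The two instances differ only in arm 3. The chain rule, Pinsker's inequality and (4.2) give $\mathbb E^0N_2-\mathbb E^1N_2\le Tt\sqrt{R/\varepsilon}$. Therefore
$$T/2\le2R/h+4R/\varepsilon+Tt\sqrt{R/\varepsilon}.$$
Since $h\asymp T^{-1/3}$, this forces $R=\Omega(T^{2/3})$, which proves (b).

### E.3 Smoothness cannot be dropped

The argument exploits the cost of simulating a function near a kink, as in Huber (2016). Fix a small $t_0$ and put $h=2r(t_0)$. Let $P_3$ range over a small open $L^1$-ball of probability densities on $[0,1]$ around $U_{t_0}$, on which $0<r<h<D$ holds with a uniform margin. All these instances are non-degenerate.

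Suppose that $\mathcal E_T=O(T^\alpha)$ at each of them, where $0<\alpha<1/2$. For each $T$, the function $\mathcal E_T$ is continuous in $P_3$. By Baire's theorem, there are a non-empty open subset and a constant $c_0$ such that $\mathcal E_T\le R:=c_0T^\alpha$ on the subset for all $T$. There, (B.1) and rows 2 and 3 of (4.1) give
$$\mathbb EN_a=O(R)\ \text{ for }a\ge3,\qquad\mathbb EN_2=T\,\frac{h-r}{2h}+O(R).\tag{E.1}$$

The subset contains a density $p_0$ that vanishes on an interval $[x_0,x_1]$, with $x_0<x_1$, and has mass exactly $\beta$ to its right. To find one, take any member, delete a short interval around its trimming point, and rescale the two sides.

Let $p_t$ equal $(1+t/\beta)p_0$ to the right of the interval and $(1-t/\varepsilon)p_0$ to its left. For small $|t|$, this density stays in the subset. Its survival function is affine in $t$ and equals $\beta+t$ on $[x_0,x_1]$. Since $\min\{\cdot,\beta\}$ is concave,
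$$2u(p_0)-u(p_t)-u(p_{-t})\ge(x_1-x_0)|t|/\beta .$$
Write $F(t)=\mathbb E_tN_2$. By (E.1), there is $c_1>0$ such that
$$F(t)+F(-t)-2F(0)\ge c_1T|t|-O(R).$$

We now bound the left side from above. The likelihood ratio of the trajectory against $t=0$ is $e^{\lambda(t)}$, where
$$\lambda(t)=N^+\log(1+t/\beta)+N^-\log(1-t/\varepsilon),$$
and $N^\pm$ count the observations of arm 3 on the two sides. Differentiating $\mathbb E_0e^{\lambda(t)}=1$ twice gives
$$\mathbb E_t\lambda'(t)^2=-\mathbb E_t\lambda''(t)=O(\mathbb E_tN_3)=O(R).$$
Hence $|F''(t)|=\big|\mathbb E_t[N_2(\lambda'^2+\lambda'')]\big|=O(TR)$, and so
$$c_1T|t|\le O(R)+O(TRt^2).$$
Taking $t$ to be a small multiple of $1/R$ gives $T=O(R^2)$. This contradicts $\alpha<1/2$ and proves (c). $\square$
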